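\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Gaussian approximation of spatio-temporal quantile processes\\ with arbitrarily many locations}
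\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel estimator of the conditional geometric quantiles of a process observed at $n$ time-points and $p$ locations. Deb, Neves and Roy give a Gaussian approximation, one quantile at a time and for smooth test functions, when $p^{17/8}/n\to0$. We show that in their model no relation between $p$ and $n$ is needed, and that the entire quantile process, indexed by the open unit ball of $\R^p$, can be coupled with a Gaussian process in the supremum norm. When the innovations are not independent across locations, we find the exact condition on the covariance spectrum that guarantees such a coupling; in terms of the dimension alone it is that $p$ be of smaller order than the local sample size. Beyond this threshold the coupling can fail, but it always holds after a random rotation. This yields simultaneous confidence regions for all quantiles, whatever the number of locations.
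\end{abstract}

\noindent{\scriptsize\bf KEY WORDS AND PHRASES:} Gaussian coupling, geometric quantiles, high dimension, kernel regression.

\noindent{\scriptsize\bf MSC2020 SUBJECT CLASSIFICATIONS:} Primary 62G08, 62G20; secondary 60F17, 62G15.

\section{Introduction}

Electricity loads, pollutant concentrations and similar quantities are now recorded at very many sites, and interest often lies in how their whole joint distribution responds to a covariate. Quantile regression \citep{KB} addresses this question for one site. The geometric quantiles of \citet{Ch} extend it to $p$ sites, with the quantile level replaced by a vector $u$ in the unit ball of $\R^p$. A kernel estimator uses only the observations whose covariate is close to a given value, so the number of sites can easily exceed the number of observations in use.

In fixed dimension, \citet{Ko} proved functional limit theorems for geometric quantiles, and \citet{CD} treated conditional quantiles. For a fixed distribution on a Hilbert space, asymptotic normality at a fixed index is due to \citet{CC14} and \citet{Ro}, and in regression to \citet{CC19}. Indices near the boundary of the ball were studied by \citet{GS} and, for samples, by \citet{SKV}.

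Less is known when the dimension grows. \citet{CPZ} approximate the law of the spatial median, $u=0$, over hyperrectangles. \citet{GYK} prove that the empirical spatial distribution function has expected uniform error at most $4\sqrt{\pi/n}$ in every dimension, without a distributional approximation. The general results of \citet{CCK} and \citet{Gi} concern the supremum of an empirical process rather than its path. Closest to the present paper is the main result, Theorem~4.2, of \citet{DNR}. It compares the kernel estimator at each index with a Gaussian vector through three times differentiable test functions. It requires $p^{17/8}/n\to0$, together with bandwidth conditions that force $p=o(n^{1/3})$, and its proof uses sub-Gaussian errors.

In this paper we remove the restriction on $p$, work with four moments, and approximate all quantiles jointly. In the model of \citet{DNR}, the normalized quantile process can be coupled with a Gaussian process, uniformly over the open ball, for every sequence $p=p_n$. For general conditional laws the same holds when all but a vanishing fraction of the variance lies in a number of principal components that is small compared with the local sample size. This condition cannot be weakened for any sequence of covariance matrices. When it fails, the only obstruction is a rotation of $\R^p$, so that rotation invariant statistics still behave as in the Gaussian case. The main difficulty is that the index set has the same dimension as the response, and there is in general no limit process. We get around it by reducing the whole process to a bounded number of sums of independent random vectors. No result of \citet{DNR} is used.

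Sections~\ref{s:frame} and~\ref{s:est} describe the framework and the estimator. Section~\ref{s:asym} states the main results, and Section~\ref{s:inf} applies them to simultaneous inference. All proofs are in Section~\ref{s:proofs}.

\section{Spatio-temporal framework}\label{s:frame}

At times $t_1,\dots,t_n$ we observe a covariate $X_i\in\R^d$ and the vector $Y_i\in\R^p$ of responses at $p=p_n\geqslant2$ locations. We write $P_x$ for the law of the response given the covariate value $x$; it may depend on $n$. The leading example is the model of \citet{DNR},
\begin{equation}\label{model}
Y_i=\mu(X_i)+\Sigma^{1/2}(X_i)\,\xi_i,
\end{equation}
where the coordinates $\xi_{ij}$ are i.i.d., independent of the covariate process, and have a fixed law with mean zero and variance one.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\Wc_r$ the Wasserstein distance of order $r$. We write $Pf=\int f\,dP$, $S(y)=y/\|y\|$ with $S(0)=0$, and $\rho(y)=(1+\|y\|^2)^{1/2}$. For $u$ in $\U=\{u\in\R^p:\|u\|<1\}$, the $u$-quantile of a law $P$ is
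\[
Q_P(u)=\argmin_{q\in\R^p}\int\{\|y-q\|+\ip{u}{y-q}\}\,P(dy).
\]
Fix $x$, and put $P=P_x$ and $Q=Q_P$. Let $\mu$ and $\Sigma$ be the mean and covariance of $P$, let $\sigma^2=\tr\Sigma$, and let $\lambda_1\geqslant\lambda_2\geqslant\dots$ be the eigenvalues of $\Sigma/\sigma^2$, with $\lambda_j=0$ for $j>p$.

Quantiles diverge at the boundary. If $P$ has finite variance, has no atoms and is not carried by a line, then for a unit vector $e$ and $r\uparrow1$,
\begin{equation}\label{GS}
Q(re)/\|Q(re)\|\to e,\qquad (1-r^2)\|Q(re)\|^2\to\tr\Sigma-e\T\Sigma e>0
\end{equation}
\citep{GS}. We therefore multiply errors by
\[
D_u=(I-uu\T)^{1/2}.
\]
On $\{\|u\|\leqslant r\}$ we have $\|D_u^{-1}\|\leqslant(1-r^2)^{-1/2}$, so this weight can be removed on any such set with $r<1$ fixed.

\section{Nonparametric quantile estimation}\label{s:est}

Let $\mathcal K\geqslant0$ be a kernel supported in the unit ball of $\R^d$, and let $w_i$ be proportional to $\mathcal K((X_i-x)/b_n)$ with $\sum_iw_i=1$. Observations with $w_i=0$ are discarded. The estimator and its smoothed population version are
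\[
\widehat q_n(u)=\argmin_{q\in\R^p}\sum_iw_i\{\|Y_i-q\|+\ip{u}{Y_i-q}\},\qquad
\bar Q=Q_{\bar P},\quad \bar P=\sum_iw_iP_{X_i}.
\]
We measure the local sample size by
\[
N=1\Big/\sum_iw_i^2,\qquad \nu_n=\sum_iw_i^2\Big/\max_iw_i^2\ \leqslant N.
\]
For the uniform kernel both equal the number of observations in the window, typically of order $nb_n^d$.

Fix $L<\infty$ and a bounded function $\omega$ with $\omega(T)\downarrow0$ as $T\to\infty$. Let $\Pc$ be the class of laws, in any dimension, such that
\begin{equation}\label{class}
\E[\rho(Y)^4\,1\{\rho(Y)>T\}]\leqslant\omega(T)\quad(T\geqslant0),\qquad
\sup_q\E\Big(\frac{\rho(Y)^2}{\|Y-q\|}\Big)^{4/3}\leqslant L.
\end{equation}
By H\"older's inequality, the second condition follows from the first and a bound on $\sup_q\E\|Y-q\|^{-4}$. Our standing assumptions are these.
\begin{enumerate}
\item[(A1)] Given the covariates, the $Y_i$ are independent with laws $P_{X_i}$.
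\item[(A2)] The images of $P$ and of every $P_{X_i}$ under $y\mapsto(y-\mu)/\sigma$ belong to $\Pc$, with $L$ and $\omega$ not depending on $n$.
\item[(A3)] $\nu_n\to\infty$ and $\delta_n:=\max_i\Wc_4(P_{X_i},P)/\sigma\to0$.
\end{enumerate}
All statements are conditional on the covariates, which we treat as constants. The results apply to every realization satisfying these assumptions, so the covariate process may be deterministic, nonstationary or long-range dependent.

\subsection{Choice of the kernel}

\citet{DNR} also allow positive definite matrix weights $K_i$, with criterion $\sum_i\{\|K_i(Y_i-q)\|+\ip{u}{K_i(Y_i-q)}\}$. A common matrix factor amounts to a linear transformation of the data. Any other choice rules out uniform consistency. Indeed, if $K_1$ and $K_2$ are not proportional, choose a unit vector $e$ with $K_1^{-1}e$ and $K_2^{-1}e$ not parallel. Then $\sum_i(\|K_iv\|-r\ip{e}{K_iv})$ is bounded away from zero over unit vectors $v$ and $r\in[0,1]$, so the estimator at $u=re$ stays bounded as $r\uparrow1$. By \eqref{GS}, its error, weighted by $D_u$, has supremum at least $(\tr\Sigma-e\T\Sigma e)^{1/2}$ for every sample. We therefore use scalar weights.

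\subsection{Basic properties}

\begin{lemma}\label{l:basic}
Under (A1)--(A3) and for large $n$, the maps $Q$, $\bar Q$ and, almost surely, $\widehat q_n$ are uniquely defined and continuous on $\U$. Moreover $PS(Q(u)-\cdot)=u$.
\end{lemma}

\begin{lemma}\label{l:model}
In model \eqref{model}, let $\xi_{11}$ have a bounded density and a finite fourth moment. Suppose that $\liminf_n\sum_{j\geqslant5}\lambda_j>0$ and
\[
\delta_n':=\sigma^{-1}\sup_{\|x'-x\|\leqslant b_n}\big\{\|\mu(x')-\mu(x)\|+\|\Sigma^{1/2}(x')-\Sigma^{1/2}(x)\|_F\big\}\to0 .
\]
Then (A1) and (A2) hold for large $n$, and $\delta_n=\mathcal O(\delta_n')$.
\end{lemma}

For example, if $\sigma^2$ is of order $p$ and $\mu(\cdot)$, $\Sigma^{1/2}(\cdot)$ have Lipschitz constants $\mathcal O(\sqrt p)$ in these norms, (A3) holds as soon as $b_n\to0$ and $\nu_n\to\infty$. The conditions on the density and on the spectrum take the place of the assumption in \citet{DNR} that all observations stay a fixed distance from all candidate quantiles.

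\section{Asymptotic results}\label{s:asym}

Unless stated otherwise, the sequence $p_n$ is arbitrary. We begin with consistency.

\begin{theorem}\label{t:cons}
Under (A1)--(A3),
\[
\sup_{u\in\U}\|D_u\{\widehat q_n(u)-\bar Q(u)\}\|=\mathcal O_p(\sigma/\sqrt N),\qquad
\sup_{u\in\U}\|D_u\{\bar Q(u)-Q(u)\}\|=\mathcal O(\sigma\delta_n).
\]
\end{theorem}

With bounded marginal variances, the weighted root mean square error per location is thus $\mathcal O_p(N^{-1/2}+\delta_n)$, simultaneously for all quantiles.

\subsection{Assumptions}

The strongest form of the Gaussian approximation needs \emph{one} of the following.
\begin{enumerate}
\item[(B1)] $P$ is the law of $\mu+\Sigma^{1/2}\xi$, where $\xi$ has i.i.d.\ coordinates whose law has mean zero and variance one and does not depend on $n$.
\item[(B2)] $\sum_{j>\eps\nu_n}\lambda_j\to0$ for every $\eps>0$.
\end{enumerate}
Assumption (B1) is automatic in model \eqref{model}. Assumption (B2) holds if $p=o(\nu_n)$, and also, for any $p$, if the eigenvalues are dominated by a fixed summable sequence.

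\subsection{Asymptotic distribution}

Define the quantile process, the Hessian and the influence function by
\begin{gather*}
E_n(u)=\frac{\sqrt N}{\sigma}D_u\{\widehat q_n(u)-\bar Q(u)\},\qquad
\Psi_P(q)=\int\frac{I-S(q-y)S(q-y)\T}{\|q-y\|}\,P(dy),\\
\psi_u(y)=-\sigma^{-1}D_u\Psi_P(Q(u))^{-1}\{S(Q(u)-y)-u\}.
\end{gather*}
Let $G_n$ be the centered Gaussian process on $\U$ with $\E\,G_n(u)G_n(u')\T=P\psi_u\psi_{u'}\T$. Let $\Hc$ be the class of real $C^3$ functions that are bounded by one, together with the operator norms of their first three derivatives.

\begin{proposition}\label{p:main}
Under (A1)--(A3), the following hold.
\begin{enumerate}
\item[(P1)] $\sup_{u\in\U}\big\|E_n(u)-\sqrt N\sum_iw_i\{\psi_u(Y_i)-\E\psi_u(Y_i)\}\big\|\toP0$.
\item[(P2)] $G_n$ has a continuous version, with $\E\sup_u\|G_n(u)\|\leqslant C$ and $\E\|G_n(0)\|^2\geqslant c>0$ for constants depending only on $L$ and $\omega$.
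\item[(P3)] $\sup_{u\in\U}\sup_{h\in\Hc}|\E h(E_n(u))-\E h(G_n(u))|\to0$.
\end{enumerate}
\end{proposition}

Part (P3) is an approximation in the metric of \citet[Theorem 4.2]{DNR}, without any growth condition. We normalize by $\sqrt N/\sigma$ in place of their $(pb_n)^{-1}$, and we use the exact Hessian and score covariance in place of their expansions about the conditional mean. By (P2), the approximation is nondegenerate. The smoothing bias is carried by $\bar Q$, which may be replaced by $Q$ if $\sqrt N\delta_n\to0$.

Our main result concerns the entire path.

\begin{theorem}\label{t:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If (B1) or (B2) holds, the sample and $G_n$ can be constructed on one probability space so that
\[
\sup_{u\in\U}\|E_n(u)-G_n(u)\|\toP0 .
\]
\item[(ii)] In all cases they can be constructed, together with random orthogonal matrices $O_n$, so that
\[
\sup_{u\in\U}\|E_n(u)-O_nG_n(O_n\T u)\|\toP0 .
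\]
\end{enumerate}
\end{theorem}

Part (i) gives $\E\Phi(E_n)-\E\Phi(G_n)\to0$ uniformly over measurable functionals $\Phi$ of the path that are bounded by one and $1$-Lipschitz for the supremum norm. In model \eqref{model} this holds however fast $p$ grows. In (ii), $O_n$ may depend on both the sample and $G_n$, and the same conclusion follows for rotation invariant $\Phi$. The next result shows that the rotation cannot be omitted and that (B2) is sharp for every spectrum.

\begin{theorem}\label{t:sharp}
Let $\Sigma_n$ be covariance matrices of trace one with $\limsup_n\sum_{j>\eps n}\lambda_j>0$ for some $\eps>0$. Then there are $c>0$ and, along a subsequence, centered laws with covariances $\Sigma_n$, all in one class $\Pc$, with the following property. For $n$ i.i.d.\ observations with equal weights, every coupling satisfies
\[
\liminf_n\prob(\|E_n(0)-G_n(0)\|\geqslant c)\geqslant c .
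\]
\end{theorem}

Here $\nu_n=N=n$. Taking $\Sigma_n=I/p$ shows that $p=o(\nu_n)$ is the exact range of dimensions in which (A1)--(A3) alone guarantee the conclusion of (i).

We outline the proof of Theorem~\ref{t:main}. The normalized score depends on the data through a few inner products, and we approximate it by a polynomial in them that does not depend on $p$. We then split off finitely many principal components. Terms of degree at least two in the remaining components are negligible, which leaves a bounded number of vector sums. Their Gram matrix obeys a finite-dimensional limit theorem, and a Gram matrix determines the vectors up to rotation. This proves (ii); a related compactness of tensors modulo the orthogonal group appears in \citet{RS}. For (i) the vector sums themselves must be coupled. Under (B2) we prove a weighted variant of the central limit theorem of \citet{Zh}, whose lattice example also suggested Theorem~\ref{t:sharp}. Under (B1) we use the sequential coupling of \citet{Ma}.

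\section{Statistical inference: simultaneous confidence regions}\label{s:inf}

Fix $B\geqslant1$. For $b=1,\dots,B$, keep each observation independently with probability $1/2$, and let $\widehat q_n^{\,b}$ be the estimator computed from those kept. Put
\[
T_b=\sup_{u\in\U}\|D_u\{\widehat q_n^{\,b}(u)-\widehat q_n(u)\}\|,
\]
with order statistics $T_{(1)}\leqslant\dots\leqslant T_{(B)}$. For $1\leqslant k\leqslant B$ consider the ellipsoids
\[
\mathcal C_\eta(u)=\{q:\|D_u(\widehat q_n(u)-q)\|\leqslant(1+\eta)T_{(k)}\}.
\]

\begin{corollary}\label{c:boot}
Assume (A1)--(A3) and $\sqrt N\delta_n\to0$. For every $\eta\in(0,1)$,
\[
\limsup_n\prob\{Q(u)\in\mathcal C_{-\eta}(u)\ \forall u\in\U\}\leqslant\frac{k}{B+1}\leqslant\liminf_n\prob\{Q(u)\in\mathcal C_{\eta}(u)\ \forall u\in\U\}.
\]
\end{corollary}

The radius is thus correct up to a factor arbitrarily close to one. Neither (B1) nor (B2) is needed, and no $p\times p$ matrix is estimated. A hypothesis on $Q$ is tested at asymptotic level at most $1-k/(B+1)$ by rejecting when no quantile map allowed by it lies in all the $\mathcal C_\eta(u)$. These results concern one covariate value $x$; we claim neither uniformity in $x$ nor a rate in Theorem~\ref{t:main}.

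\section{Proofs}\label{s:proofs}

By equivariance we take $\mu=0$ and $\sigma=1$. In each dimension $\Pc$ is convex and rotation invariant, so $\bar P\in\Pc$. Unless indicated, constants $c,C$ depend only on $L$ and $\omega$. So does $\varpi$, which denotes a bounded nondecreasing function with $\varpi(0+)=0$. All three may change from line to line.

\subsection{The normalized score}

In this subsection $P$ is any member of $\Pc$ and $Y\sim P$. For $q\in\R^p$ write $\rho=\rho(q)$, $t=1/\rho$ and $a=q/\rho$. Then $q\mapsto a$ is a bijection onto $\U$, $t=(1-\|a\|^2)^{1/2}$, and
\[
D_a=I-\frac{aa\T}{1+t},\qquad M_q:=D_a^{-1}=(I+qq\T)^{1/2}=I+\frac{qa\T}{1+t}.
\]
With $S=S(q-y)$, define
\[
z_a(y)=\rho(S-a),\qquad s_a(y)=M_qz_a(y),\qquad J_a(P)=\rho M_q\Psi_P(q)M_q .
\]
Let $\ell=\rho-\|q-y\|=\|(q,1)\|-\|(q,1)-(y,1)\|$. Then $|\ell|\leqslant\rho(y)$ and $z_a=\ell S-y$. For $y\neq q$, the identity $\|q+z_a\|=\rho$ gives $2\ip q{z_a}=1-\|z_a\|^2$. Hence
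\begin{equation}\label{score}
s_a(y)=\ell S-y+\big\{1-\ell^2+2\ell\ip Sy-\|y\|^2\big\}\frac{a}{2(1+t)},
\end{equation}
where the braces equal $1-\|z_a\|^2$. At $y=q$ both sides of \eqref{score} equal $-\rho q$. It follows that $\|z_a(y)\|\leqslant2\rho(y)$ and $\|s_a(y)\|\leqslant4\rho(y)^2$.

For $\theta=(a,v)$ with $\|v\|=1$, put
\[
f_\theta(y)=\ip v{s_a(y)},\qquad \zeta_\theta(y)=(t,\ip av,\ip ay,\ip vy,\|y\|^2)\in\R^5 .
\]
Let $r=\|a-ty\|=1-t\ell$ and $v_*=tM_qv=tv+\ip av a/(1+t)$. We use the exterior product, for which $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\ip xy^2$. For $y\ne q$,
\[
S=\frac{a-ty}r,\qquad \ell=\frac{t+2\ip ay-t\|y\|^2}{1+r},\qquad
j_\theta(y):=\frac{\|M_qv\wedge S\|^2}{r}=\frac{\|v\wedge a-v_*\wedge y\|^2}{r^3},
\]
and $\ip v{J_a(P)v}=Pj_\theta$. These formulas establish the following fact.
\begin{itemize}
\item[$(*)$] For $y\neq q$, each of $\ip v{z_a}$, $\|z_a\|^2$, $f_\theta$ and $j_\theta$ is a function of $\zeta=\zeta_\theta(y)$ that does not depend on $p$ and is smooth on
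$\Omega=\{\zeta:\zeta_1>-1,\ r^2=1-\zeta_1^2-2\zeta_1\zeta_3+\zeta_1^2\zeta_5>0\}$.
\end{itemize}
If $\Pi=I-SS\T$, then $\Pi q=\Pi y$, so $\|\Pi M_q\|^2=\|\Pi+\Pi qq\T\Pi\|\leqslant\rho(y)^2$. Therefore
\begin{equation}\label{jbound}
j_\theta(y)\leqslant\frac{\rho(y)^2}r,\qquad \frac1r\leqslant1+\frac{\rho(y)}{\|q-y\|}.
\end{equation}
For any event $A$, H\"older's inequality gives $\E[1_A\rho(Y)^3/\|q-Y\|]\leqslant L^{3/4}(\E1_A\rho(Y)^4)^{1/4}$. So the four functions in $(*)$ are uniformly integrable, uniformly in $\theta$ and $P\in\Pc$.

\begin{lemma}\label{l:curv}
Every $P\in\Pc$ gives mass zero to every line, and $cI\preceq J_a(P)\preceq CI$. With $u=PS(q-\cdot)$, the matrix $K_a(P):=D_uM_qJ_a(P)^{-1}$ has norm at most $C$.
\end{lemma}

\begin{proof}
A ball of radius $\eps$ has mass at most $L\eps^{4/3}$. For $\eps\leqslant1$, the points with $\|y\|\leqslant T$ within distance $\eps$ of a line are covered by $2T/\eps+2$ balls of radius $2\eps$, and so have mass at most $C(T+1)\eps^{1/3}$. Thus lines are null. Moreover, there are $T_0,\eps_0>0$ such that, for every $q$ and unit vector $e$, the event
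\[
\|Y\|\leqslant T_0,\qquad \|e\wedge(q-Y)\|\geqslant\eps_0
\]
has probability at least $1/2$. On it, $\|q-Y\|\leqslant C\rho$ and $1+\|e\wedge q\|\leqslant C\|e\wedge(q-Y)\|$. Hence
\[
\ip e{\Psi_P(q)e}=\E\frac{\|e\wedge(q-Y)\|^2}{\|q-Y\|^3}\geqslant c\,\frac{1+\|e\wedge q\|^2}{\rho^3}=\frac c\rho\ip e{D_a^2e},
\]
which is the lower bound on $J_a$. The upper bound follows from \eqref{jbound}. Finally, put $\bar z=Pz_a$ and $\varsigma=\rho(1-\|u\|^2)^{1/2}$. Then $q=\rho u-\bar z$, and
\begin{equation}\label{DM}
u=a+t\bar z,\qquad\varsigma^2=P\|z_a\|^2-\|\bar z\|^2,\qquad D_uM_q=D_u+\frac{(\varsigma u-D_u\bar z)a\T}{1+t}.
\end{equation}
Both $\bar z$ and $\varsigma$ are bounded, and so is $D_uM_q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:basic}]
Lines are null, so the observations are almost surely distinct and not collinear. Each of the three criteria is therefore strictly convex in $q$, and coercive locally uniformly in $u$. This gives existence, uniqueness and continuity. The last claim is the first-order condition.
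\end{proof}

For two laws on $\R^p$, let $\Delta(P,P')$ be the infimum over couplings $(Y,Y')$ of
\[
\E\big|\|Y\|-\|Y'\|\big|+\sup_{\|e\|\leqslant1}\E|\ip e{Y-Y'}|.
\]

\begin{lemma}\label{l:cont}
For $P,P'\in\Pc$ and $a,a'\in\U$,
\[
\|Ps_a-P's_{a'}\|+\|J_a(P)-J_{a'}(P')\|+\|K_a(P)-K_{a'}(P')\|\leqslant\varpi\big(\|a-a'\|+\Delta(P,P')\big).
\]
If a coupling has $\E\|Y-Y'\|^4\leqslant\delta^4\leqslant1$, then $\sup_a\E\|s_a(Y)-s_a(Y')\|\leqslant C\delta$.
\end{lemma}

\begin{proof}
Take any sequence of dimensions, laws, indices and unit vectors $v$ with $\|a-a'\|+\Delta(P,P')\to0$. Under suitable couplings, $\zeta_{(a,v)}(Y)-\zeta_{(a',v)}(Y')\toP0$. Both vectors are tight in $\Omega$, by \eqref{class} and \eqref{jbound}. By $(*)$ and uniform integrability, the differences of the four corresponding expectations tend to zero. Since $v$ is arbitrary and $J_a$ is symmetric, this gives a common modulus of continuity for $Pz_a$, $P\|z_a\|^2$, $Ps_a$ and $J_a(P)$. For $K_a(P)$, use \eqref{DM} and Lemma~\ref{l:curv}.

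For the second claim let $y,y'\ne q$, $g=\|y-y'\|$ and $m=\max(\|q-y\|,\|q-y'\|)\geqslant g/2$. Then $\|z_a(y)-z_a(y')\|\leqslant2\rho g/m\leqslant2g(1+\rho(y)/m)$. By \eqref{score},
\[
\|s_a(y)-s_a(y')\|\leqslant2g\Big(1+\frac{\rho(y)}m\Big)(3\rho(y)+g)\leqslant2g\Big(5\rho(y)+g+\frac{3\rho(y)^2}{\|q-y\|}\Big).
\]
Now apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{l:inv}
Let $P\in\Pc$ and let $P^*$ be a law with finite variance. Suppose that $\sup_a\|(P^*-P)s_a\|$ and $\kappa=\sup_yP^*(\{y\})\rho(y)^2$ are at most $\eps$, where $0<\eps\leqslant c$. For $u\in\U$ let $q=Q_P(u)$, let $q^*$ be a $u$-quantile of $P^*$, and let $a,a^*$ be their images in $\U$. Then
\[
\|a^*-a\|+\|D_u(q^*-q)\|\leqslant C\eps,\qquad
\|D_u(q^*-q)+K_a(P)(P^*-P)s_{a^*}\|\leqslant\varpi(\eps)\eps+C\kappa .
\]
\end{lemma}

\begin{proof}
For $\|h\|\leqslant1/2$ put $q_h=q+M_qh$, with associated $\rho_h,t_h,a_h$, and $R_h=M_{q_h}^{-1}M_q$. We have $|\rho_h-\rho|\leqslant\rho\|h\|$ and
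\[
\rho_h^2=(\rho+\ip qh)^2+\|h\|^2,\qquad \rho_h(a_h-a)=D_ah-(\rho_h-\rho-\ip qh)a .
\]
Hence $\|a_h-a\|\leqslant4\|h\|/\rho$, $|t_h-t|\leqslant2\|h\|/\rho$ and $\|R_h-I\|\leqslant\rho\|D_{a_h}-D_a\|\leqslant10\|h\|$.

Consider the convex function $\Lambda(h)=\rho\{P^*\|q_h-\cdot\|-\ip u{q_h}\}$ on $\R^p$. Since $u=PS(q-\cdot)$, each of its subgradients at $h$ has the form
\[
\int_0^1\frac{\rho}{\rho_{\vartheta h}}R_{\vartheta h}\T J_{a_{\vartheta h}}(P)R_{\vartheta h}h\,d\vartheta
+\frac\rho{\rho_h}R_h\T(P^*-P)s_{a_h}+\rho P^*(\{q_h\})M_qe,\qquad\|e\|\leqslant1 .
\]
The first term comes from integrating the derivative of $S$ along a segment; this is legitimate because segments are $P$-null and $\sup_q\E\|q-Y\|^{-1}<\infty$. By Lemmas~\ref{l:curv} and~\ref{l:cont}, for $\|h\|\leqslant1/2$ the subgradient differs from $J_a(P)h+(P^*-P)s_{a_h}$ by at most
\[
\varpi(\|h\|)\|h\|+C\eps\|h\|+C\kappa .
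\]
Choose $C_1$ large and then $c$ small. On the sphere $\|h\|=C_1\eps$, every subgradient then has positive inner product with $h$. By convexity, the minimizer $h=M_q^{-1}(q^*-q)$ lies inside this sphere. Zero is a subgradient there, and multiplying by $K_a(P)$ gives both claims.
\end{proof}

\subsection{Polynomial approximation}

For a family $g=(g_\theta)$ of real functions and $\tau>0$, define
\[
|g|_\tau=\sup\ \E\sup_\theta\Big|\sum_ic_i\{g_\theta(Y_i)-\E g_\theta(Y_i)\}\Big| .
\]
The outer supremum is over finite independent families with laws in $\Pc$ and coefficients with $\sum c_i^2\leqslant1$ and $\max|c_i|\leqslant\tau$. Let $\chi(y)=\min\{1,(2-2\rho(y)/T)_+\}$.

\begin{lemma}\label{l:poly}
For every $\eta>0$ there are $T$, $\tau$ and a polynomial $F$ on $\R^5$, depending only on $\eta,L,\omega$, such that $\widetilde f_\theta=\chi\,F(\zeta_\theta)$ satisfies $|f-\widetilde f|_\tau\leqslant\eta$ in every dimension.
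\end{lemma}

\begin{proof}
For fixed points $y_i$ and independent standard normal $\gamma_i$, put $\Rc(g)=\E\sup_\theta|\sum_i\gamma_ic_ig_\theta(y_i)|$. By symmetrization it suffices to make $\E\Rc(f-\widetilde f)$ small, with $y_i=Y_i$. The Sudakov--Fernique inequality gives the following comparison. If $|g_\theta-g_{\theta'}|\leqslant\sum_{k=1}^5|g^k_\theta-g^k_{\theta'}|$ at each $y_i$ for all $\theta,\theta'$, then for any $\theta_0$
\begin{equation}\label{SF}
\Rc(g)\leqslant C\sum_k\Rc(g^k)+\Big\{\sum_ic_i^2g_{\theta_0}(y_i)^2\Big\}^{1/2}.
\end{equation}

\emph{Step 1: large observations.} We reduce to one dimension by Gaussian projections, as in \citet{GYK}. For a standard normal vector $Z$,
\[
S(y)=\sqrt{\pi/2}\ \E[Z\sign\ip Zy].
\]
Given $Z$ and reals $\beta_i$, order the points by $\ip Z{y_i}$. Doob's inequality bounds the $L^2$ norm of $\sup_q|\sum_i\gamma_i\beta_i\sign\ip Z{q-y_i}|$ by $6(\sum\beta_i^2)^{1/2}$. The Cauchy--Schwarz inequality in $Z$ then gives, for any fixed vectors $x_i$,
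\[
\E\sup_q\Big\|\sum_i\gamma_i\beta_iS(q-y_i)\Big\|\leqslant C\Big(\sum\beta_i^2\Big)^{1/2},\qquad
\E\sup_q\Big|\sum_i\gamma_i\ip{x_i}{S(q-y_i)}\Big|\leqslant C\Big(\sum\|x_i\|^2\Big)^{1/2}.
\]
In $\R^{p+1}$ we have $\ell=\int_0^1\ip{(y,1)}{S((q,1)-\vartheta(y,1))}\,d\vartheta$. Hence each of the five families
\[
\ip vS,\qquad \ip yS/\rho(y),\qquad\ell/\rho(y),\qquad\ip vy/\rho(y),\qquad\ip va/(1+t)
\]
is bounded by one and has $\Rc\leqslant C(\sum c_i^2)^{1/2}$ for arbitrary coefficients. By \eqref{score}, $f_\theta(y)/\rho(y)^2$ is a cubic polynomial in these five quantities, with bounded coefficients depending only on $y$. Apply \eqref{SF} with coefficients $c_i(1-\chi(y_i))\rho(y_i)^2$ to obtain
\[
\E\Rc((1-\chi)f)\leqslant C\omega(T/2)^{1/2}.
\]

\emph{Step 2: the singularity.} With a further standard normal variable $Z_0$,
\[
S^\eps(y):=y/(\|y\|^2+\eps^2)^{1/2}=\sqrt{\pi/2}\ \E[Z\sign(\ip Zy+\eps Z_0)].
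\]
As a function of $\ip Zy$, the difference $\sign\ip Z{q-y}-\sign(\ip Z{q-y}+\eps Z_0)$ is, up to sign, the sum of the indicators of an open and a closed interval of length $\eps|Z_0|$. Partition $\R$ into cells of that length. Within each cell form the ordered partial sums of $\gamma_ic_i\chi(y_i)$, and let $A$ be the largest of their absolute values over all cells. Each interval meets at most two cells, so
\[
\sup_q\Big\|\sum_i\gamma_ic_i\chi(y_i)(S-S^\eps)(q-y_i)\Big\|\leqslant C(\E_{Z,Z_0}A^2)^{1/2}.
\]
Doob's inequality in $L^4$, summed over cells, gives
\[
\E_\gamma A^4\leqslant C\sum_{i,j}c_i^2c_j^2\,1\{|\ip Z{y_i-y_j}|\leqslant\eps|Z_0|\}.
\]
For $i\neq j$ the event has probability at most $\eps/\|y_i-y_j\|$, and $\E\|Y_i-Y_j\|^{-1}\leqslant L^{3/4}$. Thus $\E A^4\leqslant C(\tau^2+\eps)$.

Let $\beta:\R\to[0,1]$ be smooth, equal to $0$ for $t\leqslant1/(4T)$ and to $1$ for $t\geqslant1/(2T)$. Put
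\[
f_\theta^\eps(y)=(1-\beta(t))f_\theta(y)+\beta(t)\rho\ip{M_qv}{S^\eps(q-y)-a}.
\]
Since $\beta(t)\rho\|M_q\|\leqslant16T^2$, we get $\E\Rc(\chi(f-f^\eps))\leqslant CT^2(\tau^2+\eps)^{1/4}$.

\emph{Step 3: the polynomial.} Let $\mathcal Z$ be the closure of the set of all values $\zeta_\theta(y)$ with $\rho(y)\leqslant T$, in all dimensions. It is compact, and $r\geqslant1-tT$ on it. So $r\geqslant1/2$ where $t\leqslant1/(2T)$, and by $(*)$ the first term of $f^\eps_\theta$ is a smooth function of $\zeta$ near $\mathcal Z$. So is the second, which equals
\[
\beta(t)t^{-2}\big\langle v_*,\ (a-ty)(r^2+\eps^2t^2)^{-1/2}-a\big\rangle .
\]
Hence $\chi f^\eps_\theta=\chi F^\eps(\zeta_\theta)$ for some $F^\eps\in C^\infty(\R^5)$ not depending on $p$. Choose a polynomial $F$ within $\eta'$ of $F^\eps$ in the $C^1$ norm on a cube containing $\mathcal Z$. Each coordinate of $\chi\zeta_\theta$ has $\Rc\leqslant CT^2$, so \eqref{SF} gives $\Rc(\chi f^\eps-\widetilde f)\leqslant CT^2\eta'$. Now choose $T$, then $\eps$ and $\tau$, and then $\eta'$.
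\end{proof}

We record two consequences. First, $\widetilde f_\theta(y)$ is a finite sum of inner products of the bounded tensors $\chi(y)\|y\|^{2l}y^{\otimes j}$ with tensors depending on $\theta$. The latter are bounded and uniformly continuous in $\theta$, uniformly in $p$. Centered weighted sums of the former have bounded mean square norm. Therefore, if $\sum c_i^2$ is bounded and $\max|c_i|\to0$, the process $Z_n(a)=\sum_ic_i\{s_a(Y_i)-\E s_a(Y_i)\}$ satisfies
\begin{equation}\label{tight}
\sup_a\|Z_n(a)\|=\mathcal O_p(1),\qquad \sup_{\|a-a'\|\leqslant\eps_n}\|Z_n(a)-Z_n(a')\|\toP0\quad\text{whenever }\eps_n\to0 .
\end{equation}

Second, let $\B$ be a $P$-Brownian bridge, realized as $\B(g)=\sum_k\gamma_kP\{(g-Pg)e_k\}$ for an orthonormal basis $(e_k)$ of $L^2(P)$. For fixed $P$, the central limit theorem and Fatou's lemma transfer any bound on expected suprema that holds for all large i.i.d.\ samples to $\B$, over countable index sets. The paths of $\B(\widetilde f_\theta)$ are uniformly continuous, and $\theta\mapsto f_\theta$ is continuous in $L^2(P)$. Hence $a\mapsto\B(s_a)$ has a uniformly continuous version, and
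\begin{equation}\label{bridge}
\E\sup_\theta|\B(f_\theta)-\B(\widetilde f_\theta)|\leqslant\eta,\qquad\E\sup_a\|\B(s_a)\|\leqslant C .
\end{equation}

\subsection{Gaussian couplings}

From now on $P=P_x$ and (A1)--(A3) hold. Couple each $Y_i$ with $Y_i^\circ\sim P$, independently over $i$, so that $\E\|Y_i-Y_i^\circ\|^4\leqslant\delta_n^4$. We consider coefficient vectors $c_i=(c_{i0},\dots,c_{iB})$, with $B\geqslant0$ fixed, such that
\begin{equation}\label{coef}
\sum_ic_ic_i\T\to I,\qquad\max_i\|c_i\|\to0 .
\end{equation}
The \emph{basic case} is $B=0$ and $c_i=\sqrt Nw_i$, for which $\sum c_i^2=1$ and $\max c_i^2=1/\nu_n$. Let $\B^0,\dots,\B^B$ be independent $P$-Brownian bridges.

\begin{lemma}\label{l:lind}
Let $\varphi=\varphi_n$ take values in a Euclidean space of any dimension. Suppose that $\|\varphi(y)\|/\rho(y)^2$ is bounded uniformly in $y$ and $n$, and that $\max_i\E\|\varphi(Y_i)-\varphi(Y_i^\circ)\|\to0$. Then $U_n=\sum_ic_i\otimes\{\varphi(Y_i)-\E\varphi(Y_i)\}$ changes by $o(1)$ in $L^2$ when the $Y_i$ are replaced by the $Y_i^\circ$, and
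\[
\sup_{h\in\Hc}\big|\E h(U_n)-\E h(\B^0(\varphi),\dots,\B^B(\varphi))\big|\to0 .
\]
\end{lemma}

\begin{proof}
Uniform integrability gives $\max_i\E\|\varphi(Y_i)-\varphi(Y_i^\circ)\|^2\to0$, and the first claim follows by independence. Next replace the terms $V_i=\varphi(Y_i^\circ)-P\varphi$, one at a time, by Gaussian vectors $V_i'$ with the same covariance. By Taylor's formula the total error is at most
\[
\sum_i\|c_i\|^2\,\E\big\{\min(\|V_i\|^2,\|c_i\|\|V_i\|^3)+\|c_i\|\|V_i'\|^3\big\}.
\]
This tends to zero, by uniform integrability and $\E\|V_i'\|^3\leqslant C(\E\|V_i\|^2)^{3/2}$. The resulting Gaussian vector has the law of $\{(\sum c_ic_i\T)^{1/2}\otimes I\}(\B^b(\varphi))_b$, and \eqref{coef} finishes the proof.
\end{proof}

\begin{lemma}\label{l:wass}
Fix $k$ and $T$. Let $H=H_n:\R^p\to\R^k$ be measurable, uniformly bounded and zero where $\rho(y)>T$, and put $\varphi(y)=H(y)\otimes(1,y)$. In the basic case, under (B1) or (B2), the $\Wc_1$ distance between the laws of $\sum_ic_i\{\varphi(Y_i^\circ)-P\varphi\}$ and $\B(\varphi)$ tends to zero.
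\end{lemma}

\begin{proof}
Constants here may depend on $k$, $T$ and the bound on $H$. If two random vectors are within $\eps$ in $L^2$, then so are the centered weighted sums of their independent copies, and so are jointly Gaussian centered vectors with the same joint covariance. We may therefore approximate $\varphi(Y)$, $Y\sim P$, in $L^2$.

\emph{Case (B2).} There are integers $k_n=o(\nu_n)$ with $\sum_{j>k_n}\lambda_j\to0$. In the factor $(1,y)$, replace $y$ by its projection on the first $k_n$ eigenvectors. After centering and scaling, we have a centered vector $V$ with $\|V\|\leqslant1$, in dimension $k_*=o(\nu_n)$. Let $\Sigma_V$ be its covariance. Fix $\eps>0$, and let $G\sim\mathcal N(0,\Gamma)$ with $\Gamma=\eps^2(\Sigma_V+I/k_*)$. For a $1$-Lipschitz function $\phi$ put $\bar\phi(x)=\E\phi(x+G)$, so that $|\bar\phi-\phi|\leqslant\sqrt2\,\eps$. Write the density of $G+z$ with respect to the law of $G$ as
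\[
\exp\{\ip z{\Gamma^{-1}G}-\ip z{\Gamma^{-1}z}/2\}=1+\ip z{\Gamma^{-1}G}+R(z).
\]
Then $\E R(z)R(z')=e^\kappa-1-\kappa$ with $\kappa=\ip z{\Gamma^{-1}z'}$, and
\[
\E\bar\phi(x+c_iV)-\bar\phi(x)=c_i\int_0^1\E\big[\ip{\nabla\phi(x+G)}{V}\{1+\vartheta c_i\ip V{\Gamma^{-1}G}+R(\vartheta c_iV)\}\big]\,d\vartheta .
\]
The first two terms in braces contribute an amount determined by the mean and covariance of $V$. By the Cauchy--Schwarz inequality in $G$, the expectation involving $R$ has square at most
\begin{equation}\label{rem}
\E\big[\ip V{V'}(e^\kappa-1-\kappa)\big]\leqslant\E\big[|\ip V{V'}|\kappa^2e^{|\kappa|}\big],\qquad\kappa=\vartheta^2c_i^2\ip V{\Gamma^{-1}V'},
\end{equation}
where $V'$ is an independent copy of $V$. We have $\E\kappa^2\leqslant c_i^4\tr\{(\Gamma^{-1}\Sigma_V)^2\}\leqslant c_i^4k_*/\eps^4$, and $|\kappa|\leqslant c_i^2k_*/\eps^2\leqslant1$ for large $n$. So \eqref{rem} is at most $Cc_i^4k_*/\eps^4$.

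The same bound holds when $V$ is replaced by $\mathcal N(0,\Sigma_V)$. In that case $\kappa=\sum_j\alpha_j\gamma_j\gamma_j'$ with independent standard normal variables and $\sum\alpha_j^2=\E\kappa^2=o(1)$. The formula $\E e^{s\kappa}=\prod_j(1-s^2\alpha_j^2)^{-1/2}$ gives $\E\kappa^8\leqslant C(\E\kappa^2)^4$ and $\E e^{4|\kappa|}\leqslant C$. Since $\E\ip V{V'}^2\leqslant1$, H\"older's inequality applies.

Replacing the summands one at a time, we bound $\Wc_1$ by $3\eps+C\eps^{-2}\sqrt{k_*}\sum_i|c_i|^3$. This is at most $3\eps+C\eps^{-2}(k_*/\nu_n)^{1/2}$, and $\eps$ is arbitrary.

\emph{Case (B1).} Here $Y=A\xi$ with $A=\Sigma^{1/2}$ and $\|A\|_F=1$. It suffices to treat subsequences along which every $\lambda_j$ converges. Fix $\eps\in(0,1)$, and choose $m_1$ so that the limits of the $\lambda_j$, $j>m_1$, sum to less than $\eps^2$. Let $Y^{(1)}$ be the projection of $Y$ on the first $m_1$ eigenvectors. The vector $(H(Y),Y^{(1)})$ has bounded dimension and bounded fourth moment. It is therefore within $\eps$ in $L^2$ of a function $U=(U^H,U^Y)$ of itself that is bounded and takes at most $n_0$ values, uniformly in $n$, with $\|U^H\|\leqslant\sup\|H\|$. Let $\bar\xi_j$ be centered truncations with $|\bar\xi_j|\leqslant M_0$ and $\E(\xi_j-\bar\xi_j)^2\leqslant\eps^2$. For $m_2>m_1$, let $A_2$ be $A$ followed by the projection on the eigenvectors of rank larger than $m_2$. Then $\|A_2\|^2\leqslant1/m_2$, and for large $n$ the vector $Y$ is within $3\eps$ in $L^2$ of $U^Y+A_2\bar\xi$.

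We next replace $\bar\xi$ by a copy $\xi^*$ independent of $U$. Given $U$, generate the pairs $(\bar\xi_j,\xi_j^*)$ in order. At step $j$ use a maximal coupling of the law of $\bar\xi_j$ given $(U,\bar\xi_1,\dots,\bar\xi_{j-1})$ with its unconditional law, and let $\pi_j$ be the conditional probability that the two differ. Then $\xi^*$ has the law of $\bar\xi$ and is independent of $U$. By Pinsker's inequality and the chain rule, $2\sum_j\E\pi_j^2$ is at most the mutual information of $U$ and $\bar\xi$, and so at most $\log n_0$.

Given the past, $\bar\xi_j-\xi_j^*$ has mean at most $2M_0\pi_j$ in absolute value and second moment at most $4M_0^2\pi_j$. Split it into its conditional mean and a martingale difference. Writing $A_{2j}$ for the columns of $A_2$, so that $\sum_j\|A_{2j}\|^4\leqslant1/m_2$, we obtain
\[
\E\|A_2(\bar\xi-\xi^*)\|^2\leqslant8M_0^2\Big\{\|A_2\|^2\sum_j\E\pi_j^2+\sum_j\|A_{2j}\|^2\E\pi_j\Big\}
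\leqslant8M_0^2\Big\{\frac{\log n_0}{m_2}+\Big(\frac{\log n_0}{m_2}\Big)^{1/2}\Big\}.
\]
Choose $m_2$ to make this at most $\eps^2$. Since also $\E[\|H(Y)-U^H\|^2\rho(Y)^2]\leqslant C\eps$, the vector $\varphi(Y)$ is within $C\sqrt\eps$ in $L^2$ of
\[
U^H\otimes(1,U^Y)+U^H\otimes(0,A_2\xi^*).
\]
These two terms are uncorrelated, so their Gaussian counterparts are independent.

Take independent copies $(U_i,\xi_i^*)$. The weighted sum of the second terms is $\sum_jV_j\otimes(0,A_{2j})$, where $V_j=\sum_ic_iU_i^H\xi^*_{ij}\in\R^k$. Given all the $U_i$, the $V_j$ are i.i.d.\ and centered, and are sums of uniformly small independent terms. Their conditional covariance is bounded and differs by $o_p(1)$ from $\Gamma=\E\bar\xi_1^2\;\E\,U^H(U^H)\T$. By the Lindeberg theorem in $\R^k$, the expected squared $\Wc_2$ distance from their conditional law to $\mathcal N(0,\Gamma)$ tends to zero. Couple them optimally, and conditionally independently over $j$, with $V_j^\circ\sim\mathcal N(0,\Gamma)$. The $V_j^\circ$ are then i.i.d.\ and independent of the $U_i$. The differences $V_j-V_j^\circ$ are conditionally independent and centered, so
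\[
\E\Big\|\sum_j(V_j-V_j^\circ)\otimes A_{2j}\Big\|^2=\|A_2\|_F^2\,\E\|V_1-V_1^\circ\|^2\to0 .
\]
The centered sum of the first terms has bounded dimension. By the Lindeberg theorem it can be coupled, with $L^2$ error $o(1)$, to its Gaussian counterpart, using only the $U_i$ and fresh randomness. That Gaussian vector is independent of the $V_j^\circ$. Hence $\limsup\Wc_1\leqslant C\sqrt\eps$.
\end{proof}

\begin{lemma}\label{l:coup}
Assume \eqref{coef} and let $Z_n^b(a)=\sum_ic_{ib}\{s_a(Y_i)-\E s_a(Y_i)\}$. There are integers $m_n\to\infty$, couplings of the sample with $(\B^b)_b$, and random orthogonal $O_n$ fixing the first $\min(m_n,p)$ eigenvectors of $\Sigma$, such that
\[
\max_b\sup_{a\in\U}\|Z_n^b(a)-O_n\B^b(s_{O_n\T a})\|\toP0 .
\]
In the basic case, under (B1) or (B2), one can take $O_n=I$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and take $\widetilde f$ from Lemma~\ref{l:poly}. For an integer $m$, let $\mathcal V$ be the span of the first $\min(m,p)$ eigenvectors, and write $y=y'+y''$ along $\mathcal V\oplus\mathcal V^\perp$. Substitute $\ip ay=\ip{a'}{y'}+\ip{a''}{y''}$ in $\widetilde f_\theta$, do the same for $v$, and expand. Let $\widehat f_\theta$ collect the terms with at most one factor $\ip{a''}{y''}$ or $\ip{v''}{y''}$.

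Every other term has the form $\ip{\beta_1}{y''}\ip{\beta_2}{y''\otimes g(y)}$, where $\beta_1,\beta_2$ depend only on $\theta$ and $g$ is a tensor vanishing for $\rho(y)>T$. The number of terms and the bounds on $\beta_1,\beta_2,g$ depend on $\eta$ but not on $m$ or $p$. By symmetrization, the expected supremum of the corresponding centered sum is at most $C_\eta\E\|A\|$, where
\[
A=\sum_i\epsilon_ic_{ib}\,Y_i''\{Y_i''\otimes g(Y_i)\}\T
\]
and the $\epsilon_i$ are random signs. Expand $\tr\{(AA\T)^2\}\geqslant\|A\|^4$ and average over the signs. Only paired indices survive, and each of the three pairings contains the factor $\ip{Y_i''}{Y_j''}^2$ times bounded factors. For a unit vector $e\in\mathcal V^\perp$ we have $(\E\ip e{Y_i}^2)^{1/2}\leqslant m^{-1/2}+\delta_n$. Consequently
\[
\E\|A\|^4\leqslant C_\eta\Big\{\sum_ic_{ib}^4+\max_{i\ne j}\E\ip{Y_i''}{Y_j''}^2\Big\}\leqslant C_\eta\{m^{-1}+o(1)\}.
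\]
The resulting bound transfers to the bridges as in \eqref{bridge}. Choose $m\geqslant1/\eta$ large. Then, for large $n$, the sums and the bridges indexed by $f-\widehat f$ have expected suprema at most $C\eta$.

The remaining part can be written
\[
\widehat f_\theta(y)=\ip{\alpha_0}{H(y)}+\ip{\alpha_1}{H(y)}\ip{a''}{y''}+\ip{\alpha_2}{H(y)}\ip{v''}{y''}.
\]
Here $H(y)$ lists products of $\chi(y)\|y\|^{2l}$ with monomials in the coordinates of $y'$; padding with zeros, its dimension does not depend on $n$. The $\alpha_j$ are bounded functions of $(t,\ip av,a',v')$. The map $\varphi(y)=(H(y),y''H(y)\T)$ is bounded and Lipschitz, uniformly in $n$. Arrange the sums $\sum_ic_{ib}\{\varphi(Y_i)-\E\varphi(Y_i)\}$, $0\leqslant b\leqslant B$, as $(\Xi,W)$, where $\Xi$ is a vector of fixed dimension and $W$ has a fixed number of columns in $\mathcal V^\perp$. Arrange the $\B^b(\varphi)$ likewise as $(\Xi^\circ,W^\circ)$. An orthogonal $O$ fixing $\mathcal V$ pointwise leaves the $\alpha_j$ unchanged. With $O\T\theta=(O\T a,O\T v)$, this gives
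\begin{equation}\label{reduce}
\sup_\theta\Big|\sum_ic_{ib}\{\widehat f_\theta(Y_i)-\E\widehat f_\theta(Y_i)\}-\B^b(\widehat f_{O\T\theta})\Big|
\leqslant C_{\eta,m}\big(\|\Xi-\Xi^\circ\|+\|W-OW^\circ\|_F\big).
\end{equation}
In the basic case under (B1) or (B2), $\varphi(y)$ is a projection of $H(y)\otimes(1,y)$. Lemmas~\ref{l:lind} and~\ref{l:wass} then give a coupling under which the right side is $o_p(1)$ with $O=I$.

In general, the laws of $(\Xi,W\T W)$ and $(\Xi^\circ,(W^\circ)\T W^\circ)$ are tight in a space of fixed dimension. A smooth compactly supported function of $(\Xi,W\T W)$ has, as a function of $(\Xi,W)$, three derivatives bounded uniformly in $p$. By Lemma~\ref{l:lind}, the Prokhorov distance between the two laws tends to zero. Strassen's theorem gives a coupling under which their difference is $o_p(1)$. Write $|W|=(W\T W)^{1/2}$ and $\|\cdot\|_*$ for the trace norm. By polar decomposition, $\|W^\circ W\T\|_*=\||W^\circ||W|\|_*\geqslant\tr(|W^\circ||W|)$. Minimizing over orthogonal $O$ fixing $\mathcal V$, we get
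\[
\min_O\|W-OW^\circ\|_F^2=\|W\|_F^2+\|W^\circ\|_F^2-2\|W^\circ W\T\|_*\leqslant\big\||W|-|W^\circ|\big\|_F^2\toP0 .
\]
Take for $O$ a measurable minimizer, so that \eqref{reduce} is again $o_p(1)$.

In both cases, extend the coupling to the sample and the bridges by regular conditional distributions. The error in the lemma, truncated at one, then has expectation at most $C(B+1)\eta+o(1)$. Let $\eta=\eta_n$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Proofs of the main results}

For $P'\in\Pc$ let $a_{P'}(u)$ be the image of $Q_{P'}(u)$ in $\U$. For $Z:\U\to\R^p$ define
\[
(\Lc_{P'}Z)(u)=-K_a(P')Z(a),\qquad a=a_{P'}(u).
\]
These operators are uniformly bounded for the supremum norm. Since $\Psi_P(q)^{-1}=\rho M_qJ_a(P)^{-1}M_q$, we have $\psi_u=-K_a(P)(s_a-Ps_a)$ with $a=a_P(u)$. We may therefore take $G_n=\Lc_P\B(s_\cdot)$. Let $Z_n$ be the process in \eqref{tight} for $c_i=\sqrt Nw_i$.

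\begin{proof}[Proof of Theorem~\ref{t:cons} and Proposition~\ref{p:main}]
By Lemma~\ref{l:cont}, $\sup_a\|(\bar P-P)s_a\|\leqslant C\delta_n$, and Lemma~\ref{l:inv} gives the bound on $\bar Q-Q$.

Let $\widehat P$ put mass $w_i$ at $Y_i$, so that $(\widehat P-\bar P)s_a=N^{-1/2}Z_n(a)$. The observations are almost surely distinct, and for $\eta>0$
\[
\prob\big(\max_ic_i\rho(Y_i)^2>\eta\big)\leqslant\eta^{-2}\omega(\eta^{1/2}\nu_n^{1/4})\to0 .
\]
So Lemma~\ref{l:inv} applies to $(\bar P,\widehat P)$ with $\eps=\mathcal O_p(N^{-1/2})$ and $\kappa=o_p(N^{-1/2})$. This proves Theorem~\ref{t:cons} and, with \eqref{tight}, shows that $\sup_u\|E_n(u)-\Lc_{\bar P}Z_n(u)\|\toP0$.

Now let $\eps_n\to0$, and let $P'\in\Pc$ satisfy $\Delta(\bar P,P')\leqslant\eps_n$. By Lemmas~\ref{l:cont} and~\ref{l:inv}, $\|a_{P'}(u)-a_{\bar P}(u)\|\to0$ uniformly in $u$ and $P'$. Using Lemma~\ref{l:cont} and \eqref{tight} again,
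\begin{equation}\label{robust}
\sup_{P'\in\Pc:\ \Delta(\bar P,P')\leqslant\eps_n}\ \sup_u\|E_n(u)-\Lc_{P'}Z_n(u)\|\toP0 .
\end{equation}
As $\Delta(\bar P,P)\leqslant2\delta_n$, this contains (P1). For (P3), take any sequence $u_n$ and apply (P1) and Lemma~\ref{l:lind} to $\varphi=\psi_{u_n}$; its hypotheses hold by Lemmas~\ref{l:curv} and~\ref{l:cont}. Continuity and the upper bound in (P2) follow from \eqref{bridge} and Lemmas~\ref{l:basic} and~\ref{l:cont}. Finally $\|\Psi_P(q)\|\leqslant\E\|q-Y\|^{-1}\leqslant L^{3/4}$, so $\|\psi_0(Y)\|\geqslant L^{-3/4}$ almost surely, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Use the coupling of Lemma~\ref{l:coup}. Let $O$ fix the first $\min(m_n,p)$ eigenvectors, and let $P^O\in\Pc$ be the law of $OY$ for $Y\sim P$. For $\|e\|\leqslant1$, the vector $e-O\T e$ is orthogonal to those eigenvectors, so $\E|\ip e{Y-OY}|\leqslant2m_n^{-1/2}$. Also $\|OY\|=\|Y\|$. Hence $\Delta(\bar P,P^O)\leqslant2\delta_n+2m_n^{-1/2}$. Since \eqref{robust} is uniform in $P'$, it applies to the random law $P^{O_n}$. Thus, uniformly in $u$,
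\[
E_n=\Lc_{P^{O_n}}Z_n+o_p(1)=\Lc_{P^{O_n}}\big[O_n\B(s_{O_n\T\cdot})\big]+o_p(1).
\]
By equivariance, $a_{P^O}(u)=Oa_P(O\T u)$ and $K_{Oa}(P^O)=OK_a(P)O\T$. So the leading term equals $O_nG_n(O_n\T u)$. This is (ii), and (i) is the case $O_n=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Take $\Sigma_n$ diagonal, and pass to a subsequence with $\sum_{j>\eps n}\lambda_j\geqslant2\kappa>0$. Constants may depend on $\eps$ and $\kappa$. Call $j>\eps n$ a tail index; it has $\lambda_j\leqslant1/(\eps n)$. Group the tail indices into consecutive blocks of five, leaving out at most four. Let $l_k$ be the smallest eigenvalue in block $k$, and let $\alpha=5\sum_kl_k$. By monotonicity, $0\leqslant\sum_{j>\eps n}\lambda_j-\alpha\leqslant9/(\eps n)$. So for large $n$ we have $\kappa\leqslant\alpha\leqslant1$ and $\pi_k:=5l_k/\alpha\leqslant C/n$.

Select block $k$ with probability $\pi_k$. Let $U$ vanish outside that block and be uniform on a centered five-dimensional ball in it, with $\E\|U\|^2=\alpha$. Each coordinate of $U$ in block $k$ has variance $l_k$. Let $Y=U+V$, where $V$ is an independent centered Gaussian vector with diagonal covariance $\Sigma_n-\E UU\T$. Its tail coordinates have total variance at most $C/n$. We have $\E\|Y\|^8\leqslant C$ and $\E(\|Y-q\|^{-4}\mid V)\leqslant C$ for all $q$, so these laws lie in one class $\Pc$.

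The law of $Y$ is invariant under changes of sign of the coordinates. Hence $Q(0)=0$, the matrix $\Psi=\Psi_P(0)$ is diagonal with entries in $[c,C]$, and $G_n(0)$ has independent coordinates. For $j$ in block $k$, consider the event that this block is selected, $U_j\geqslant c$, $V_j\geqslant0$ and $\|V\|\leqslant2$. It has probability at least $c\pi_k$, so coordinate $j$ of $G_n(0)$ has variance at least $c\pi_k$.

By (P1), $E_n(0)=\Psi^{-1}n^{-1/2}\sum_iY_i/\|Y_i\|+o_p(1)$. On the tail coordinates, the Gaussian parts of the numerators contribute a centered sum of mean square at most $C/n$. Let $\mathcal E$ be the set of blocks selected by no observation. Then the restriction of $E_n(0)$ to these blocks has norm $o_p(1)$. Moreover
\[
\E\sum_{k\in\mathcal E}\pi_k=\sum_k\pi_k(1-\pi_k)^n\geqslant2c_1>0,
\]
so $\sum_{k\in\mathcal E}\pi_k\geqslant c_1$ with probability at least $c_1$. Let $\gamma_k$ be the standardized first coordinate of $G_n(0)$ in block $k$. Since $\E\sum_k\pi_k1\{\gamma_k^2\leqslant\beta\}\leqslant\sqrt\beta$, for a small fixed $\beta$ this sum is at most $c_1/2$ with probability at least $1-c_1/2$. Under any coupling, both events occur with probability at least $c_1/2$. Then $\sum_{k\in\mathcal E}\pi_k\gamma_k^2\geqslant\beta c_1/2$, so the restriction of $G_n(0)$ to the same blocks has norm bounded away from zero.
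\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:boot}]
We approximate the estimator jointly with its replicates, in the manner of \citet{BK}. Replicate $b$ has weights $w_i^b=w_i(1+\epsilon_{ib})/\sum_jw_j(1+\epsilon_{jb})$, with independent random signs $\epsilon_{ib}$. By Chebyshev's inequality, the denominators tend to one and
\[
c_i=\sqrt N\,(w_i,\ w_i^1-w_i,\ \dots,\ w_i^B-w_i)
\]
satisfies \eqref{coef}, in probability. Passing to subsequences, we may condition on signs for which these limits hold. Each replicate then satisfies (A1)--(A3), with $\sum_i(w_i^b)^2\sim2/N$.

Apply (P1) and the bias bound to each estimator, and subtract. Up to a uniform $o_p(1)$, the process $\sqrt ND_u(\widehat q_n-Q)$ equals $\Lc_PZ_n^0$, and $\sqrt ND_u(\widehat q_n^{\,b}-\widehat q_n)$ equals $\Lc_PZ_n^b$. As in the proof of \eqref{robust}, $\Lc_P$ may be replaced by $\Lc_{P^{O_n}}$. Put $T_0=\sup_u\|D_u\{\widehat q_n(u)-Q(u)\}\|$. Rotations preserve the supremum norm, so Lemma~\ref{l:coup} gives
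\[
\sqrt N\,T_b=T_b^\circ+o_p(1),\qquad b=0,\dots,B,
\]
where the $T_b^\circ$ are independent copies of $\sup_u\|G_n(u)\|$. They are bounded away from zero in probability, because (P2) gives
\[
\prob(\|G_n(0)\|\leqslant\eps)\leqslant e\,\E\exp(-\|G_n(0)\|^2/\eps^2)\leqslant e(1+2c/\eps^2)^{-1/2}.
\]
By exchangeability, $\prob(T_0^\circ<T^\circ_{(k)})\leqslant k/(B+1)\leqslant\prob(T_0^\circ\leqslant T_{(k)}^\circ)$. The factors $1\pm\eta$ absorb the $o_p(1)$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:model}]
Assumption (A1) is immediate. For a vector $\xi$ with i.i.d.\ centered coordinates and $r\geqslant2$, the Marcinkiewicz--Zygmund inequality in Hilbert space gives $\E\|A\xi\|^r\leqslant C_r\|A\|_F^r\E|\xi_1|^r$. Using the same $\xi$ at $x$ and at $X_i$ gives $\delta_n=\mathcal O(\delta_n')$. Truncating the coordinates of $\xi$ shows that the responses are, uniformly, arbitrarily close in $L^4$ to vectors bounded in $L^8$. This gives the first condition in \eqref{class}.

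For the second, let $A$ be $\Sigma^{1/2}(x)$ or $\Sigma^{1/2}(X_i)$, and let $\lambda_1'\geqslant\lambda_2'\geqslant\dots$ be the eigenvalues of $A^2$. The sum $\sum_{j\geqslant5}\lambda_j'$ is the squared Frobenius distance from $A$ to the matrices of rank at most four. It therefore exceeds $5\kappa$, for some fixed $\kappa>0$ and all large $n$. Whether or not $\lambda_5'\geqslant\kappa$, it follows that $\sum_j\min(1,\lambda_j'/\kappa)\geqslant5$. Choose $0\leqslant\pi_j\leqslant\min(1,\lambda'_j/\kappa)$ with $\sum\pi_j=5$. Such a vector is a convex combination $\sum_{\mathcal J}\alpha_{\mathcal J}1_{\mathcal J}$ of indicators of five-element sets. Let $\Pi_{\mathcal J}$ be the corresponding spectral projections and let $z=A^+q$, with $A^+$ the pseudoinverse. Then $\|A\xi-q\|^2\geqslant\kappa\sum\alpha_{\mathcal J}\|\Pi_{\mathcal J}(\xi-z)\|^2$, and by Jensen's inequality
\[
\E\|A\xi-q\|^{-4}\leqslant\kappa^{-2}\sum_{\mathcal J}\alpha_{\mathcal J}\,\E\|\Pi_{\mathcal J}(\xi-z)\|^{-4}.
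\]
By \citet[Theorem 1.1]{RV}, if independent coordinates have densities bounded by $M$, then every $k$-dimensional orthogonal projection has density bounded by $(C_0M)^k$, with $C_0$ absolute. Since $\|\cdot\|^{-4}$ is locally integrable in $\R^5$, the right side is bounded uniformly in $q$ and $n$.
\end{proof}

\end{document}
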